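# The Optimal Exponent in the Uniform Lower Error Bound for Half-space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the probability is that a unitarily invariant algorithm learns a half-space to a prescribed accuracy from uniformly distributed examples. The bound holds for every target, sample size and accuracy. Its exponent is given by a one-dimensional variational formula and is positive exactly below the asymptotic Bayes error. A convex program attains the exponent. This gives the asymptotically sharp form of a theorem of Maurer and Pontil, and it supplies the exact rate of the lower deviations from the known Bayes learning curve.

## 1 Introduction

Let σ be the uniform distribution on the unit sphere $\mathcal S$ of $\mathbb R^N$, and put $n=N-1$. Let $g$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. For $\alpha>0$, $0<\theta<\pi/2$ and $s\ge0$ define

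$$H_s(\theta)=2\,\mathbb E\max_{y\in\mathbb R}\Phi\big(g\cot\theta+\sqrt s\,y\big)e^{-y^2/2},\qquad
I(\alpha,\theta)=\sup_{s\ge0}\Big\{\frac12\ln\frac{1+s}{1+s\sin^2\theta}-\alpha\ln H_s(\theta)\Big\}.$$

A learning algorithm $f:\mathcal S^m\times\{-1,1\}^m\to\mathcal S$ is *symmetric* if $f(V\mathbf x,\mathbf y)=Vf(\mathbf x,\mathbf y)$ for all unitary $V$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $m\ge1$ and $0<\epsilon<1/2$. Write $I=I(m/n,\pi\epsilon)$ and $\delta=CN^{-1/5}\ln N$.*

*(i) For every symmetric algorithm $f$ and every target $u\in\mathcal S$,*

$$\Pr_{\mathbf x\sim\sigma^m}\{\mathrm{err}_{\sigma,u}(f(\mathbf x,u(\mathbf x)))\le\epsilon\}\le\exp\big(-nI+\delta n(1+I)\big).$$

*(ii) There is a symmetric algorithm $f$ such that for every $u\in\mathcal S$,*

$$\Pr_{\mathbf x\sim\sigma^m}\{\mathrm{err}_{\sigma,u}(f(\mathbf x,u(\mathbf x)))\le\epsilon\}\ge\epsilon^{C\sqrt N}\exp(-nI).$$

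In particular, if $m/N\to\alpha\in(0,\infty)$ and $\epsilon$ is fixed, the best possible success probability is $\exp(-NI(\alpha,\pi\epsilon)+o(N))$. More generally, the logarithms of the two bounds agree up to $o(N)(1+I)$ whenever $\ln(1/\epsilon)=o(\sqrt N)$, whatever the sample size.

To describe where the exponent is positive, let

$$R(\theta)=2\,\mathbb E\,\frac{\varphi(g\cot\theta)^2}{\Phi(g\cot\theta)}.$$

We will show that the equation $\cos^2\theta=\alpha R(\theta)$ has a unique root $\theta_*(\alpha)$, and that

$$I(\alpha,\theta)\ge\tfrac14\big(\cos^2\theta-\alpha R(\theta)\big)^2>0\ \text{ if }\theta<\theta_*(\alpha),\qquad I(\alpha,\theta)=0\ \text{ if }\theta\ge\theta_*(\alpha).\tag{1}$$

The number $\theta_*(\alpha)/\pi$ is the known asymptotic Bayes error [3, 16]. It tends to $1/2$ as $\alpha\to0$ and is about $0.442/\alpha$ for large $\alpha$. What is new is the exponent $I$, its optimality among all algorithms, and the uniformity of the bound in $m$ and $\epsilon$.

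Maurer and Pontil [15] proved for $m<N$ that the error of a symmetric algorithm falls below $\pi^{-1}\sqrt{1-m/N}-t$ with probability at most $e^{-N(\pi t)^2}$. Their barrier never exceeds $1/\pi$ and vanishes at $m=N$. Theorem 1 replaces both the barrier and the exponent, and by (ii) neither can be improved asymptotically. We do not optimize $C$, so their explicit bound may remain preferable in moderate dimension. As in [15], part (i) extends to an input distribution whose density lies between $a>0$ and $b$: replace the error level by $a\epsilon$ and multiply the right side by $b^m$.

Section 2 fixes notation and Section 3 contains the proofs. Section 4 compares the result with earlier work and gives the sources of our methods. Section 5 applies it to domain knowledge.

## 2 Notation

For $u,x\in\mathcal S$ let $u(x)=\operatorname{sgn}\langle u,x\rangle$ and $u(\mathbf x)=(u(x_1),\dots,u(x_m))$. The error $\mathrm{err}_{\sigma,u}(v)=\sigma\{x:u(x)\ne v(x)\}$ is the angle between $u$ and $v$, divided by $\pi$. We write $\mathrm{Cap}(v,\theta)$ for the set of points of $\mathcal S$ within angle $\theta$ of $v$. Algorithms are Borel maps, and

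$$W(f,\theta)=\mathbb E_{u\sim\sigma}\Pr_{\mathbf x\sim\sigma^m}\{\mathrm{err}_{\sigma,u}(f(\mathbf x,u(\mathbf x)))\le\theta/\pi\}.$$

For symmetric $f$ the inner probability does not depend on $u$.

Inequalities between vectors are coordinatewise. The letters $c,C$ denote positive absolute constants which may change from line to line. The matrix $Z$ is $m\times N$, with independent standard Gaussian rows $z_i$, and $K(Z)=\{v\in\mathcal S:Zv>0\}$.

We use the following standard facts.

**(F1)** A Euclidean ball of radius $r$ has σ-measure at most $r^n$, because the surface area of convex bodies is monotone under inclusion. A cap of angle $\theta<\pi/2$ lies in a ball of radius $\sin\theta$. Its area is at least that of its base, so its measure is at least $cn^{-1/2}\sin^n\theta$.

**(F2)** By Cover's formula [6], $2^m\Pr\{K(Z)\neq\emptyset\}=2\sum_{i\le n}\binom{m-1}i\le2\big(e(1+m/n)\big)^n$.

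**(F3)** A log-concave density $F$ on $\mathbb R$ with mean zero and standard deviation $\varsigma$ satisfies $1/(8\varsigma)\le F(0)\le1/\varsigma$ [13, Lemma 5.5].

**(F4)** Marginals of log-concave functions are log-concave. If ν has a log-concave density with respect to the standard normal law, then $\operatorname{Var}_\nu F\le\mathbb E_\nu (F')^2$. See [4] for both statements.

## 3 Proofs

Both halves of Theorem 1 reduce to the maximum of one random concave function, built from

$$\ell(t)=\min_{\omega\in\mathbb R}\{\ln\Phi(\omega)+(t-\omega)^2/2\},\qquad t>0.$$

We first bound an exponential moment of this maximum by a change of variables. For (i), we show that any subset of the version space contains many almost regular simplices. Counting them bounds the measure of the subset in terms of the maximum. For (ii), we use the maximizer as the hypothesis.

**Lemma 1.** *(a) The function $\ell$ is smooth, strictly concave and increases from $-\infty$ to $0$, while $\ell'$ decreases from $\infty$ to $0$. With $p=t\ell'(t)$,*

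$$0<p<1,\qquad-\ell''=\frac p{1-p},\qquad\frac1{1-p}\le64(1+\ell'^2),\qquad|\ell(t)|\le Ce^{-t}\ \text{ for }t\ge1 .$$

*(b) Let $t_1,\dots,t_k>0$, and let $Y$ be standard Gaussian on the hyperplane orthogonal to $(\ell'(t_i))_{i\le k}$. Then*

$$\Pr\{Y_i>-t_i\ \forall i\}\ge\tfrac14e^{\sum_i\ell(t_i)}.$$

*If all $t_i$ equal $t$, this probability is at most $8e^{(k-1)\ell(t)}$.*

*Proof.* The law $N(\omega,1)$ conditioned on $(0,\infty)$ has mean $t(\omega)=\omega+\varphi(\omega)/\Phi(\omega)$ and variance $t'(\omega)=1-t(\omega)\varphi(\omega)/\Phi(\omega)>0$. The map $t(\cdot)$ is an increasing bijection onto $(0,\infty)$, and the minimum defining $\ell(t)$ is attained where $t(\omega)=t$. Hence

$$\ell'(t)=t-\omega=\varphi(\omega)/\Phi(\omega),\qquad \ell(t)=\ln\Phi(\omega)+\ell'(t)^2/2,$$

and the variance is $1-p$. This gives the qualitative claims and the formula for $\ell''$. For $t\ge1$ we have $\omega=t-p/t\ge t-1$, so $0>\ell(t)\ge\ln\Phi(t-1)$.

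After centering, the conditioned law has the log-concave density

$$\chi_t(y)=\varphi(y)e^{-\ell'(t)y-\ell(t)}\mathbf 1\{y>-t\}.$$

Its supremum is at most $\max(1,\ell'(t))$. So (F3) gives the bound on $1/(1-p)$.

On the hyperplane in (b), $\prod_i\varphi(y_i)\mathbf 1\{y_i>-t_i\}=e^{\sum\ell(t_i)}\prod_i\chi_{t_i}(y_i)$. The probability therefore equals $e^{\sum\ell(t_i)}F(0)/\varphi(0)$, where $F$ is the marginal of $\prod_i\chi_{t_i}$ along the unit normal. This marginal is log-concave and centered, with variance at most one. Thus $F(0)\ge1/8\ge\varphi(0)/4$. If all $t_i=t$, its variance is $1-p$, and (F3) gives $F(0)\le8\chi_t(0)=8\varphi(0)e^{-\ell(t)}$. □

Fix $\theta$ and $s$. Put $\kappa=\cot\theta$, $\lambda=(1+s)/\kappa^2$ and

$$M(g)=\max_{h>0}\{\ell(\kappa h)-(h-g)^2/(2\lambda)\}.$$

We have $\ln\Phi(\omega)=\max_t\{\ell(t)-(t-\omega)^2/2\}$, with the maximum at $t(\omega)$. Substituting $\omega=\kappa g+\sqrt s\,y$ shows that $e^{M(g)}=\max_y\Phi(\kappa g+\sqrt s\,y)e^{-y^2/2}$. Consequently

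$$H_s(\theta)=2\,\mathbb Ee^{M(g)},\qquad e^{-nI(m/n,\theta)}=\inf_{s\ge0}\ \sin^n\theta\,(1+1/\lambda)^{n/2}H_s(\theta)^m.\tag{2}$$

The function $M$ is jointly concave in $(g,s)$. The maximizer $h=h(g)$ is the inverse of the increasing bijection $h\mapsto h-\lambda\kappa\ell'(\kappa h)$ from $(0,\infty)$ to $\mathbb R$. Evaluate $p$ at $\kappa h$, let $d=-\kappa^2\ell''(\kappa h)$, and define

$$\Delta=h-g,\qquad a=h\Delta=\lambda p,\qquad b=\frac{\lambda d}{1+\lambda d}=\frac{(1+s)p}{1+sp},\qquad Q=(1+1/\lambda)\Delta^2 .$$

These are positive functions of $g$, and

$$M'=\Delta/\lambda,\qquad\Delta'=-b,\qquad p\le b\le\min(1,\kappa^2a),\qquad\ell'(\kappa h)^2\le Q.\tag{3}$$

Let ν be the probability measure with density $2e^M\varphi/H_s(\theta)$. Since $M\le0$ and Δ grows at most linearly, the integrations by parts and differentiations under the integral below are justified.

**Lemma 2.** $\mathbb E_\nu(a+b)=\mathbb E_\nu Q$, $\ \mathbb E_\nu g\Delta\le0$, *and* $\operatorname{Var}_\nu(a+b)\le50\,\mathbb E_\nu Q$.

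*Proof.* All expectations here are under ν. Integration by parts gives $\mathbb E\,gF=\mathbb E(F'+F\Delta/\lambda)$. For $F=\Delta$ this reads $\mathbb E\,g\Delta=\mathbb E\Delta^2/\lambda-\mathbb Eb$. Since $a=g\Delta+\Delta^2$, the first claim follows. Inserting $b\ge p=a/\lambda$ gives $\mathbb E\,g\Delta\le-\mathbb E\,g\Delta/\lambda$, which proves the second.

Now take $F=g\Delta^2$ and use $g\Delta/\lambda\le p\le1$:

$$\mathbb E\,g^2\Delta^2=\mathbb E\big(\Delta^2-2g\Delta b+g\Delta^3/\lambda\big)\le2\mathbb E\Delta^2+\tfrac12\mathbb E\,g^2\Delta^2+2\mathbb Eb^2 .$$

Both $\mathbb E\Delta^2$ and $\mathbb Eb^2$ are at most $\mathbb EQ$, so $\mathbb E\,g^2\Delta^2\le8\mathbb EQ$. By (F4), $\operatorname{Var}\Delta^2\le4\mathbb EQ$. Hence $\operatorname{Var}a\le24\mathbb EQ$. Together with $\operatorname{Var}b\le\mathbb EQ$ this gives the last claim. □

**Proposition 1.** *The function $I$ is nonnegative, nonincreasing in θ and $(\ln2)$-Lipschitz in α. The root $\theta_*(\alpha)$ exists, is unique and strictly decreases in α. The first assertion of (1) holds, and*

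$$c/(1+\alpha)\le\sin\theta_*(\alpha)\le4.5/\alpha.\tag{4}$$

*Proof.* Nonnegativity and the Lipschitz bound follow from $1=H_0\le H_s\le2$. For fixed $s$, $M$ depends on κ and $g$ only through $\kappa g$. So $\kappa\,\partial_\kappa\ln H_s=\mathbb E_\nu g\Delta/\lambda\le0$. Thus $H_s$ is nondecreasing in θ, and $I$ is nonincreasing.

Next, $\partial_sM=\ell'(\kappa h)^2/2$, which gives $\partial_sH_s|_{s=0}=R/2$. Since $H_0=1$, the continuous function $R$ is also nondecreasing in θ. Bounding Φ by $1$, or the density of $g$ by $\varphi(0)$, we obtain

$$\frac{\sin\theta}{\pi\sqrt2}\le R(\theta)\le R_0\tan\theta,\qquad R_0=\sqrt{2/\pi}\int\varphi^2/\Phi\approx0.72.\tag{5}$$

The statements about $\theta_*$ follow.

By (F4), $\ln H_s$ is concave in $s$, so $\ln H_s\le sR/2$. Also

$$\ln\frac{1+s}{1+s\sin^2\theta}=\int_{\sin^2\theta}^1\frac{s\,dy}{1+sy}\ge s\cos^2\theta-\frac{s^2}2 .$$

For $\theta<\theta_*$ the choice $s=\cos^2\theta-\alpha R(\theta)$ gives the inequality in (1). □

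We now introduce the random concave function. For $h\in(0,\infty)^m$ let

$$L(h)=\sum_i\ell(\kappa h_i),\qquad\psi=\nabla L(h),\qquad D=-\nabla^2L(h)=\operatorname{diag}(d_i),\qquad\mu=\langle\psi,h\rangle>0,$$

and let $P$ be the orthogonal projection onto $\psi^\perp$. Define

$$T_\theta(Z)=\max_{v\in K(Z)}e^{L(Zv)},$$

with $T_\theta=0$ if $K(Z)$ is empty. The maximum is attained because $\ell(0+)=-\infty$. At a critical point $v$, with $h=Zv$, we have $Z^T\psi=\mu v$. Concavity then gives $L(Zv')\le L(Zv)+\mu\langle v,v'-v\rangle<L(Zv)$ for every other $v'\in K(Z)$. So there is exactly one critical point, the maximizer $\hat v(Z)$. It also maximizes $L(Zv)$ over the unit ball, and is therefore the solution of a convex program.

Let $\varphi_m$ be the standard Gaussian density on $\mathbb R^m$. With $|\mathcal S|$ the area of the sphere, put $A_n=|\mathcal S|(2\pi)^{-n/2}n!=2^{1+n/2}\Gamma(1+n/2)$. By Stirling's formula,

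$$c\sqrt n\le A_n(e/n)^{n/2}\le C\sqrt n.\tag{6}$$

The next lemma is a Kac–Rice formula, which we verify directly.

**Lemma 3.** *For measurable $F\ge0$,*

$$\mathbb E[F(Z);K(Z)\ne\emptyset]=\frac{A_n}{n!}\,\mathbb E_{v\sim\sigma}\int_{h>0}\frac{\varphi_m(h)}{\|\psi\|^n}\,\mathbb E_G\big[F(hv^T+G)\det(\mu\,\mathrm{Id}+G^TDG)\big]\,dh .$$

*Here $Gv=0$, and the determinant is taken on $v^\perp$. In any orthonormal basis of $v^\perp$, the $n$ columns of $G$ are independent standard Gaussian vectors on $\psi^\perp$. Moreover $\hat v(hv^T+G)=v$.*

*Proof.* By uniqueness of the critical point, $(v,h,G)\mapsto Z=hv^T+G$ is a bijection from the triples with $h>0$, $Gv=0$, $G^T\psi=0$ onto $\{K(Z)\neq\emptyset\}$. Let Π project onto $v^\perp$. A tangent vector has coordinates $(\dot v,\dot h,P\dot G\Pi)$, and the constraints give $\dot Gv=-G\dot v$ and $\dot G^T\psi=G^TD\dot h$. The three orthogonal components of $\dot Z$ are therefore

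$$\dot Zv=\dot h-G\dot v,\qquad\frac{\Pi\dot Z^T\psi}{\|\psi\|}=\frac{G^TD\dot h+\mu\dot v}{\|\psi\|},\qquad P\dot Z\Pi=P\dot G\Pi+Ph\dot v^T.$$

So the Jacobian with respect to $dv\,dh\,dG$ is $\|\psi\|^{-n}\det(\mu\,\mathrm{Id}+G^TDG)$. The density of $Z$ is $(2\pi)^{-n/2}\varphi_m(h)$ times the density of $G$. □

Define coefficients $c_j=c_j(h)\ge0$ by

$$\mathcal G(\tau)=e^{\mu\tau}\det(\mathrm{Id}+\tau PDP)=\sum_{j\ge0}c_j\tau^j.$$

By the Cauchy–Binet formula, a principal minor of $G^TDG$ of order $l$ has expectation $l!$ times the $l$-th elementary symmetric function of the eigenvalues of $PDP$. If $G_{(j)}$ consists of $j$ columns of $G$, expansion in principal minors gives

$$\mathbb E\det(\mu\,\mathrm{Id}+G_{(j)}^TDG_{(j)})=j!\,c_j.\tag{7}$$

**Proposition 2.** $\ 2^m\sin^n\theta\ \mathbb ET_\theta(Z)\le C\sqrt n\,e^{-nI(m/n,\theta)}$.

*Proof.* Let $s\ge0$ and $\rho>0$. Apply Lemma 3, (7), and the inequality $c_n\le\tau^{-n}\mathcal G(\tau)$ at $\tau=\rho/\|\psi\|$:

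$$\mathbb ET_\theta\le A_n\rho^{-n}\int_{h>0}\varphi_m(h)e^{L(h)+\rho\mu/\|\psi\|}\det\big(\mathrm{Id}+\rho PDP/\|\psi\|\big)\,dh .$$

Substitute $g=h-\rho\psi/\|\psi\|$. This map is injective, because $h$ is the unique maximizer of $L$ in the ball of radius ρ about $g$. Its Jacobian is the displayed determinant. Furthermore

$$\varphi_m(h)e^{\rho\mu/\|\psi\|}=\varphi_m(g)e^{\rho^2/2},\qquad L(h)\le\sum_iM(g_i)+\frac{\rho^2}{2\lambda}.$$

Hence $2^m\mathbb ET_\theta\le A_n\rho^{-n}e^{\rho^2(1+1/\lambda)/2}H_s^m$. Take $\rho^2=n/(1+1/\lambda)$ and use (6) and (2). □

To pass from $T_\theta$ to arbitrary algorithms we need a geometric lemma. For an integer $k\ge2$ put

$$\eta=k^{-2},\qquad\zeta=\eta/4,\qquad q=96k^4\ln k.$$

Call $(u_1,\dots,u_k)\in\mathcal S^k$ *$r$-regular* if $\|u_i-u_j\|^2/(2r^2)\in[1-\eta,1+\eta]$ for all $i\ne j$.

**Lemma 4.** *(a) The $r$-regular tuples have $\sigma^k$-measure at most $r^{n(k-1)}k^{Cn}$.*

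*(b) Let $q<n$. Suppose that $A\subseteq\mathcal S$ has positive measure and lies in a ball of radius $r_0$. Put $r_j=r_0e^{-j\zeta}$. Then there are $j\ge0$ and $A'\subseteq A$ such that*

$$\sigma(A)\le e^{(j+1)\zeta q}\sigma(A'),\qquad\sigma(A')\le r_j^n,$$

*and at least half of $(A')^k$, by measure, consists of $r_j$-regular tuples.*

*Proof.* (a) In a regular tuple, the squared distance of $u_i$ from the mean of its predecessors is

$$\frac1{i-1}\sum_{j<i}\|u_i-u_j\|^2-\frac1{2(i-1)^2}\sum_{j,l<i}\|u_j-u_l\|^2\le r^2\frac i{i-1}(1+3\eta).$$

Apply (F1) successively to $u_k,\dots,u_2$.

(b) Choose a closed ball $B$, with center $o$ and radius $r\le r_0$, which maximizes $\sigma(A\cap B)/r^q$. It exists because this ratio is upper semicontinuous and at most $r^{n-q}$. Let $A'=A\cap B$, and choose $j$ with $r_{j+1}<r\le r_j$. The two inequalities follow from maximality and (F1).

Let $U$ be uniform on $A'$ and $\xi=(U-o)/r$, so that $\|\xi\|\le1$. By maximality, ξ lies in any given ball of radius $t\le1$ with probability at most $t^q$. Thus $\Pr\{\|\xi\|^2\le1-\zeta\}\le e^{-q\zeta/2}\le k^{-3}$. For a unit vector $e$, the event $\langle\xi,e\rangle\ge\zeta$ forces $\|\xi-\zeta e\|^2\le1-\zeta^2$. So it has probability at most $e^{-q\zeta^2/2}=k^{-3}$.

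Take $k$ independent copies of ξ. A union bound over $k^2$ events shows that, with probability at least $1/2$, all $\|\xi_i\|^2\ge1-\zeta$ and all $|\langle\xi_i,\xi_l\rangle|\le\zeta$ for $i\neq l$. Then $\|\xi_i-\xi_l\|^2/2\in[1-2\zeta,1+\zeta]$. Since $1-2\zeta\le r^2/r_j^2\le1$, the tuple is $r_j$-regular. □

**Proposition 3.** *Let $\alpha=m/n$ and $I=I(\alpha,\theta)$, and suppose that $\alpha\sin\theta\le5$. Then every algorithm satisfies $W(f,\theta)\le\exp(-nI+\delta n(1+I))$.*

*Proof.* We may assume that $n$ is large, since otherwise $C$ can be chosen so that $\delta\ge1$. Let $k=\lfloor n^{1/5}\rfloor$ and $r_0=\sin\theta$. Fix $r\le r_0$, and define $\tilde r$ and $\theta'\le\theta$ by

$$\tilde r^2=(1+1/k)r^2,\qquad\kappa'^2=\cot^2\theta'=r^{-2}-1+1/k .$$

*Step 1: one example.* Fix an $r$-regular tuple with mean $\bar u$. Its Gram matrix differs from $r^2\mathrm{Id}+(1-r^2)\mathbf 1\mathbf 1^T$ by at most $r^2/k$ in operator norm. For standard Gaussian $z$, the covariance of $Y=(\langle z,u_i\rangle/\tilde r)_{i\le k}$ therefore lies between $\frac{k-1}{k+1}\Sigma$ and Σ, where

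$$\Sigma=\mathrm{Id}+(r^{-2}-1)\mathbf 1\mathbf 1^T.$$

It follows that $\|\bar u\|/\tilde r\le\kappa'$. It also follows that the density of $Y$ is at most $(\frac{k+1}{k-1})^{k/2}\le3$ times that of $N(0,\Sigma)$.

Let $\bar Y$ be the mean of the coordinates of $Y$, and set

$$\Lambda(z)=\mathbf 1\{Y>0\}\,e^{-(k-1)\ell(\bar Y)} .$$

Under $N(0,\Sigma)$, the variable $\bar Y$ is $N(0,\kappa'^2)$. It is independent of $Y-\bar Y\mathbf 1$, which is standard Gaussian on $\mathbf 1^\perp$. By Lemma 1(b), the conditional probability of $Y>0$ given $\bar Y=t>0$ is then at most $8e^{(k-1)\ell(t)}$.

Under the true law $\Pr\{Y>0\}\le1/2$. We apply the density comparison only to the nonnegative function $\Lambda-\mathbf 1\{Y>0\}$, and get

$$2\,\mathbb E\Lambda\le1+48\,\mathbb E\big[1-e^{(k-1)\ell(\kappa'g)};\,g>0\big]\le1+C\min(1,1/\kappa')\ln k\le1+Cr\ln k .$$

The middle inequality uses $\int_0^\infty\min(1,k|\ell(t)|)\,dt\le C\ln k$, from Lemma 1(a).

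*Step 2: counting simplices.* Let $\Xi_r(Z)$ be the $\sigma^k$-integral of $\prod_{i\le m}\Lambda(z_i)$ over all $r$-regular tuples. Since $mr\le5n$, Step 1 and Lemma 4(a) give

$$2^m\mathbb E\,\Xi_r\le r^{n(k-1)}k^{Cn}.$$

Suppose that a regular tuple lies in $K(Z)$. Then $\bar u/\|\bar u\|\in K(Z)$, and monotonicity of $\ell$ gives $\sum_i\ell(\langle z_i,\bar u\rangle/\tilde r)\le\ln T_{\theta'}(Z)$. So the integrand is at least $T_{\theta'}^{-(k-1)}$ at this tuple. Consequently, if $A'\subseteq K(Z)$ and at least half of $(A')^k$ is $r$-regular, then

$$\sigma(A')\le U_r:=(2\Xi_r)^{1/k}\,T_{\theta'}^{1-1/k}.$$

We have $r^2\le(1+1/k)\sin^2\theta'$ and $I(\alpha,\theta')\ge I$. Hölder's inequality and Proposition 2 therefore yield

$$2^m\mathbb EU_r\le k^{Cn/k}\big(2^mr^n\mathbb ET_{\theta'}\big)^{1-1/k}\le k^{Cn/k}e^{-(1-1/k)nI}.\tag{8}$$

*Step 3: summing over radii.* Realize the $x_i$ as directions of independent standard Gaussian vectors. For a label vector $\mathbf y$, multiplying these vectors by the $y_i$ gives the rows of a standard Gaussian matrix $Z_{\mathbf y}$. Then

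$$W(f,\theta)=\sum_{\mathbf y}\mathbb E\,\sigma\big(K(Z_{\mathbf y})\cap\mathrm{Cap}(f(\mathbf x,\mathbf y),\theta)\big).\tag{9}$$

Let $V_j=r_j^n\mathbf 1\{K(Z)\ne\emptyset\}$. Since $(1+\alpha)r_0\le6$, (F2) gives $2^m\mathbb EV_j\le C^ne^{-j\zeta n}$. Put $\beta=2q/n\le192(\ln k)/k<1$. Apply Lemma 4(b) to each set in (9), and use $\min(U,V)\le U^{1-\beta}V^\beta$, Hölder's inequality and (8):

$$\begin{aligned}W(f,\theta)&\le\sum_{j\ge0}e^{(j+1)\zeta q}\,(2^m\mathbb EU_{r_j})^{1-\beta}(2^m\mathbb EV_j)^\beta\\&\le k^{Cn/k}e^{-(1-\beta)(1-1/k)nI}\sum_{j\ge0}e^{(1-j)\zeta q}.\end{aligned}$$

As $\zeta q=24k^2\ln k$, the last sum is at most $k^{Cn/k}$. The claim follows. □

We now show that the exponent is attained.

**Proposition 4.** *Some symmetric algorithm satisfies*

$$W(f,\theta)\ge(\tfrac12\sin\theta)^{C\sqrt n}e^{-nI(m/n,\theta)}.$$

*If $\theta\ge\theta_*(m/n)$, the last factor may be omitted.*

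*Proof.* Write $r=\sin\theta$. For bounded $n$ the algorithm $f=y_1x_1$ suffices, by (F1). So let $n$ be large, and put $n'=n-20\sqrt n$.

For fixed weights $w\in(0,\infty)^m$, let $f_w(\mathbf x,\mathbf y)=\hat v(Z)$, where $Z$ has rows $w_iy_ix_i$. If $K(Z)$ is empty, let $f_w=y_1x_1$. Each $f_w$ is symmetric. Average over independent weights, each distributed as the length of a standard Gaussian vector in $\mathbb R^N$. By (9), some fixed $w$ then satisfies

$$W(f_w,\theta)\ge2^m\,\mathbb E\,\sigma\big(K(Z)\cap\mathrm{Cap}(\hat v(Z),\theta)\big).$$

*Step 1: an integral bound.* Apply Lemma 3 to the right side. Given $u=v\cos\vartheta+e\sin\vartheta$ with $\vartheta\le\theta$ and a unit vector $e\perp v$, take $e$ as the first basis vector of $v^\perp$. Then $u\in K(hv^T+G)$ whenever the first column of $G$ exceeds $-\kappa h$. By Lemma 1(b), this has probability at least $e^{L(h)}/4$.

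For $j<n$, taking a Schur complement shows that the determinant in Lemma 3 is at least $\mu^{n-j}$ times the one formed from the last $j$ columns. These columns are independent of the first. So (7) and (F1) give

$$W(f_w,\theta)\ge\frac{c\,2^mr^nA_n}{\sqrt n}\int_{h>0}\frac{\varphi_m(h)e^{L(h)}}{\|\psi\|^n}\max_{j<n}\frac{\mu^{n-j}j!\,c_j}{n!}\,dh.\tag{10}$$

*Step 2: change of measure.* Fix $s\ge0$, with its associated λ, and put $\pi_j=c_j\lambda^j/\mathcal G(\lambda)$. For fixed $h$, this is the law of a sum $J$ of independent variables. One summand is Poisson with mean $\lambda\mu=\sum a_i$. The others are Bernoulli with means $\lambda t/(1+\lambda t)$, where $t$ runs over the eigenvalues of $PDP$ on $\psi^\perp$. Here $a_i,b_i,Q_i$ denote the values of $a,b,Q$ at $g_i=h_i-\lambda\psi_i$. The eigenvalues interlace the $d_i$, so

$$\Big|\mathbb EJ-\sum_i(a_i+b_i)\Big|\le1,\qquad\operatorname{Var}J\le\mathbb EJ,\qquad\mathcal G(\lambda)\ge\frac{e^{\lambda\mu}\prod_i(1+\lambda d_i)}{\max_i(1+\lambda d_i)}.\tag{11}$$

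The inequality $t\le e^{t-1}$ gives

$$\|\psi\|^{-n}\ge\big(e\lambda(1+\lambda)/n\big)^{n/2}e^{-\lambda(1+\lambda)\|\psi\|^2/2}.$$

Under the bijection $g=h-\lambda\psi$,

$$2^m\varphi_m(h)e^{L(h)+\lambda\mu-\lambda(1+\lambda)\|\psi\|^2/2}\prod_i(1+\lambda d_i)\,dh=H_s^m\,d\nu^m(g).$$

Insert these relations, (6) and $j!/n!\ge n^{j-n}$ into (10). We obtain

$$W(f_w,\theta)\ge c\,r^n(1+1/\lambda)^{n/2}H_s^m\ \mathbb E_{\nu^m}\frac{\max_{j<n}(\lambda\mu/n)^{n-j}\pi_j}{\max_i(1+\lambda d_i)}.\tag{12}$$

*Step 3: the choice of $s$.* Suppose that $\theta\le\theta_*(m/n')$. At $s=0$ we have $m\mathbb E_\nu Q=mR(\theta)/\cos^2\theta\le n'$. As $s\to\infty$, $h(g)\to\infty$ for every $g$, while the density of ν stays above $\Phi(\kappa g)\varphi(g)$. So $\mathbb E_\nu Q\to\infty$ by Fatou's lemma. By continuity we can choose $s$ with $m\mathbb E_\nu Q=n'$.

By Lemma 2 and the inequalities of Chebyshev and Markov, the event

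$$\Big|\sum_i(a_i+b_i)-n'\Big|\le15\sqrt n,\qquad\sum_iQ_i\le4n$$

has $\nu^m$-probability at least $1/2$. On this event, (11) and Chebyshev's inequality give $|J-n'|\le18\sqrt n$ with probability at least $3/4$. Hence $\pi_j\ge1/(2n)$ for some $j\in[n-38\sqrt n,n)$. On the same event, (3) and Lemma 1(a) give

$$\lambda\mu\ge r^2\sum_i(a_i+b_i)\ge\frac{r^2n}2,\qquad1+\lambda d_i=\frac{1+sp_i}{1-p_i}\le64(1+\kappa^2a_i)(1+Q_i)\le\frac{Cn^2}{r^2}.$$

The expectation in (12) is therefore at least $(r/2)^{C\sqrt n}$, and (2) gives the claimed bound.

*Step 4: larger samples.* Suppose that $\theta>\theta_*(m/n')$. This includes the case $\theta\ge\theta_*(m/n)$. Let $m'\le m$ be the least positive integer with $\theta':=\theta_*(m'/n')<\theta$. Use only the first $m'$ examples, and apply Steps 1–3 at $\theta'$. We can take $s=0$, for which $\sin^n\theta'\,(1+1/\lambda)^{n/2}H_s^{m'}=1$. The success probability is thus at least $(\frac12\sin\theta')^{C\sqrt n}$. Minimality of $m'$ and (4) give $(m'-1)/n'\le4.5/r$. Applying (4) again gives $\sin\theta'\ge cr$, which finishes the proof. □

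We can now prove the main bound in a form which does not require symmetry.

**Theorem 2.** *Statement (1) holds. For every algorithm $f$, all $N\ge2$, $m\ge1$ and $0<\theta<\pi/2$, with $I=I(m/n,\theta)$,*

$$W(f,\theta)\le\exp\big(-nI+\delta n(1+I)\big).$$

*Proof.* Fix α, and take $\theta=\theta_*(\alpha)$ and $m=\lceil\alpha n\rceil$ with $n\to\infty$. Proposition 4 provides algorithms with $W\ge e^{-o(n)}$. By (4), Proposition 3 applies to them, and it forces $I(m/n,\theta)\to0$. By Proposition 1, $I(\alpha,\cdot)$ vanishes at $\theta_*(\alpha)$ and at every larger angle. This completes (1).

Now let $m,n,\theta$ be arbitrary. If $(m/n)\sin\theta\le5$, use Proposition 3. Otherwise $\theta>\theta_*(m/n)$ by (4), so $I=0$ and the bound is trivial. □

*Proof of Theorem 1.* For symmetric $f$, the probability in question equals $W(f,\pi\epsilon)$ for every $u$. Part (i) is Theorem 2. Part (ii) follows from Proposition 4, because $\frac12\sin\pi\epsilon\ge\epsilon$. □

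## 4 Previous lower bounds

Ehrenfeucht, Haussler, Kearns and Valiant [7] proved the general lower bound for distribution-free learning. Long [12] showed that order $N/\epsilon$ examples are needed for half-spaces under σ. Averaging over the target turns Bayesian lower bounds into bounds for symmetric algorithms at every target. This device is well known, and is used for example in [9, 11]. These works determine orders of magnitude.

Exponential estimates are available from [15] for $m<N$, and for all $m$ by combining (F1), (F2) and (9). For large α, this counting argument takes effect only below the error $1/(e\pi\alpha)\approx0.117/\alpha$. The true barrier is about $0.442/\alpha$.

That barrier was computed by Opper and Haussler [16] with the replica method. The equation $\cos^2\theta=\alpha R(\theta)$ is their equation for the overlap $\cos^2\theta$. Barbier, Krzakala, Macris, Miolane and Zdeborová [3] established it rigorously in the proportional limit; see also [2]. These results describe the typical error. They locate the point where $I$ vanishes, and Theorem 1 determines the whole function.

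Chen and El Alaoui [5] recently proved large deviation principles for the performance of a random interpolator or posterior sample, in Gaussian mixture and logistic models with $\alpha<1$. Their probabilities are conditional on a typical data set. Ours are taken over the data, so atypical samples contribute, and they are optimized over all algorithms. Engel and Weigt [8] studied version spaces of atypical volume with the replica method. We know of no earlier determination of the exponent in Theorem 1.

Several ingredients of the proof come from other work. A loss obtained by inverting a Moreau envelope of $\ln\Phi$, as $\ell$ is, goes back to the optimal potential of Kinouchi and Caticha [10]. Such a loss is used in [2] to reach the typical Bayes error. The Kac–Rice method was developed for empirical risks in [1, 14]. The comparison with a tube in Proposition 2 follows the idea of Taylor's Gaussian kinematic formula [18]. The use of many almost orthogonal points around a common center is Subag's approach to the TAP free energy [17]. Lemma 4 and Proposition 3 implement it for hard constraints, uniformly in the radius.

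## 5 Evaluation of domain knowledge

Maurer and Pontil proposed to measure the value of domain knowledge by comparing an upper bound for an informed algorithm with a lower bound for symmetric ones. Theorem 1 extends their comparison to all sample sizes.

Suppose the target lies in a known finite set $\mathcal M$, and let $f'$ return a consistent member of $\mathcal M$. Let $f$ be symmetric. For every $u\in\mathcal M$ and $t>0$, Theorem 1 and the usual union bound give

$$\mathrm{err}_{\sigma,u}(f(\mathbf x,u(\mathbf x)))-\mathrm{err}_{\sigma,u}(f'(\mathbf x,u(\mathbf x)))\ge\epsilon-\frac{\ln|\mathcal M|+t}m,$$

except with probability at most $e^{-t}+\exp(-nI+\delta n(1+I))$. For large $m/n$ one may take $\epsilon=0.4\,n/m$, since (1) and (5) then bound $I$ below by a positive constant.

Theorem 2 also says how much knowledge is necessary. Let $\mathcal M\subseteq\mathcal S$ be measurable. Suppose that some algorithm, which may depend on $\mathcal M$ in any way, reaches error ε with probability at least $1/2$ for every target in $\mathcal M$. Then $W(f,\pi\epsilon)\ge\sigma(\mathcal M)/2$, and so

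$$\ln\frac1{\sigma(\mathcal M)}\ge nI-\delta n(1+I)-\ln2 .$$

In the proportional limit, therefore, domain knowledge can improve on the Bayes error by a fixed amount only if it rules out all but an exponentially small fraction of the targets.
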